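# Online Convex Optimization with Arbitrary Tails: One Old Guarantee, All New Regrets, and Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Online Convex Optimization (OCO), AdaGrad attains the optimal expected regret when the gradient noise has only a finite $p$-th moment, without being told $p$. We ask which other algorithms adapt to the tail, and find that every algorithm that adapts to the variance does. If a learner has the classical regret $O((G+\sigma)D\sqrt T)$ for all Lipschitz constants $G$ and variances $\sigma^2$, then the same learner, unmodified, has regret $O_p(GD\sqrt T+\sigma DT^{1/p})$ for every $p\in(1,2]$. It is moreover minimax optimal, up to a constant independent of the tail, for every integrable tail profile, including profiles with no moment above the first. The second moment is the only moment with this property. Two companion theorems transfer finite-variance guarantees for arbitrary stochastic algorithms, in expectation and with high probability. They give new heavy-tailed rates for universal accelerated methods and for minimax optimization, and show that sub-Gaussian deviation bounds always yield the optimal heavy-tailed ones.

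## 1 Introduction

In OCO, a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal X$ of diameter $D$ and pays convex $G$-Lipschitz losses $\ell_t(x_t)$. Its regret against $x\in\mathcal X$ is
$$R_T(x)\triangleq\sum_{t=1}^T\ell_t(x_t)-\ell_t(x).$$
Suppose the learner sees only unbiased subgradient estimates of variance at most $\sigma^2$. The optimal expected regret is then of order $(G+\sigma)D\sqrt T$, and adaptive methods such as AdaGrad [7, 19] attain it without knowing $G$ or $\sigma$.

Liu [14] studied noise that has only a $p$-th moment bounded by $\sigma^p$, where $p\in(1,2]$. That work shows that Online Gradient Descent (OGD), Dual Averaging and AdaGrad attain the optimal regret $GD\sqrt T+\sigma DT^{1/p}$ without clipping. AdaGrad does not even need to know $p$.

Each of these proofs opens up the algorithm and repairs its analysis. For AdaGrad, the repair starts from a regret inequality that holds on every sample path. It is therefore unclear whether adapting to the tail is an extra virtue of a few well-behaved methods, or was already implied by their classical guarantee.

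> *Can an algorithm adapt to the variance of the noise and yet fail to adapt to its tail?*

### 1.1 Contributions

> *It cannot. A learner that is optimal for every variance is optimal for every tail.*

The learner may be randomized, and we assume nothing about its update rule.

- **Every tail index.** Optimal adaptation to the variance implies regret $GD\sqrt T+\sigma DT^{1/p}/(p-1)$ for all $p\in(1,2]$, up to constants (Theorem 1).
- **Every tail.** We determine the minimax regret for each integrable tail profile, up to universal constants. Every variance-adaptive learner attains it for all profiles at once (Theorem 2).
- **Only the variance.** Adaptivity under a $q$-th moment implies adaptivity under a $p$-th moment if and only if $q$ lies between $p$ and $2$. The factor $1/(p-1)$ above cannot be removed (Theorem 3).

We then go beyond expected regret.

- For any stochastic algorithm, a bound on a nonnegative expected error that is affine in the noise level transfers to heavy tails (Theorem 4). This gives an accelerated rate for Hölder smooth objectives with only $D$ known.
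- For any algorithm, adaptive or not, $L^2$ bounds become $L^p$ bounds, and sub-Gaussian deviation bounds become optimal heavy-tailed deviation bounds (Theorem 5 and Corollary 2).

### 1.2 Discussion on Algorithm-Specific Analyses

Heavy-tailed guarantees have mostly been obtained one method at a time. Besides [14], there are results for stochastic gradient descent (SGD) [8], for mirror descent and its accelerated version on unbounded domains [15], for nonconvex AdaGrad [16], and for dynamic regret with unknown $p$ [1].

Our theorems quantify over all algorithms and use only the statement of a finite-variance guarantee. Direct analyses can still give more for a particular method. For example, the AdaGrad bound of [14] has no factor $1/(p-1)$. Its expected regret bounds for OGD and Dual Averaging are not cases of Theorem 1, because their stepsizes depend on $\sigma$.

### 1.3 Discussion on Reductions and Techniques

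The closest general statements we know come from statistics. Tajdini, Lee, Scarlett and Jamieson [21] give a black-box reduction that makes finite-variance linear regression procedures usable under infinite variance. Cherapanamjeri and Lee [4] show that robustness to adversarial contamination implies robustness to heavy tails. Particular sub-Gaussian mean estimators are known to remain optimal without a variance [5, 12]. These works concern independent samples, whereas we treat unmodified algorithms that interact with their data.

Deducing one exponent from another is a classical theme in martingale theory [2], and our change of density is in the spirit of Maurey [18]. Conditioning on extreme order statistics underlies the series representation of stable laws [13]. The quantity $\Lambda_T$ below is a rescaled form of Holmstedt's formula [9] and governs sums of independent variables [10]. Our two-point lower bound resembles that of [5].

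## 2 Preliminary

**Notation.** Throughout, $T\ge2$, $[T]=\{1,\dots,T\}$, and $\|\cdot\|$ is the Euclidean norm. The symbols $\wedge$ and $\vee$ denote minimum and maximum, $\lesssim$ hides a universal constant, and $\delta_y$ is the unit mass at $y$. All maps and kernels are Borel. The *tail profile* of a law $P$ on $\mathbb R^d$ is
$$\varphi_P(u)\triangleq\inf\{r\ge0:P(\|\epsilon\|>r)\le u\},\qquad u\in(0,1).$$
It is nonincreasing, and $\varphi_P(U)$ has the law of $\|\epsilon\|$ when $U$ is uniform on $(0,1)$.

**Assumption 1.** Given $G\ge0$ and a class $\mathcal N$ of mean-zero laws on $\mathbb R^d$, the game is as follows.

- The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D>0$.
- The learner chooses $x_t\in\mathcal X$ from $g_1,\dots,g_{t-1}$ and a random seed. It may depend on $\mathcal X$ and $T$.
- After seeing $x_t$, the environment chooses a convex $G$-Lipschitz loss $\ell_t$, a subgradient $\nabla_t\in\partial\ell_t(x_t)$ with $\|\nabla_t\|\le G$, and a law $P_t\in\mathcal N$. It may use the past, a private memory and its own randomness.
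- The learner receives $g_t=\nabla_t+\epsilon_t$, where $\epsilon_t$ has law $P_t$ given everything so far.

We use two kinds of noise classes.

- The *moment class* $\mathcal M_p(\sigma)$ contains the mean-zero laws with $\mathbb E\|\epsilon\|^p\le\sigma^p$.
- Let $\varphi:(0,1)\to[0,\infty)$ be nonincreasing, integrable and not identically zero. The *tail class* $\mathcal T(\varphi)$ contains the laws of $\zeta-\mathbb E\zeta$, where $\zeta$ has tail profile at most $\varphi$.

For real $n\ge1$, define
$$\Lambda_n(\varphi)\triangleq n\int_0^{1/n}\varphi+\Big(n\int_{1/n}^1\varphi^2\Big)^{1/2}.\tag{1}$$

*Remark 1.* Our noise bounds are conditional on the past, as in [15], in both hypotheses and conclusions. This covers the usual oracles that draw a fresh sample at each query. The moment bound in [14] is unconditional, and we make no claim about that variant.

**Definition 1.** Let $q\in(1,\infty)$. A learner is *$(q,C)$-adaptive* if, for all $G,\sigma\ge0$, every environment with $\mathcal N=\mathcal M_q(\sigma)$ and every $x\in\mathcal X$,
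$$\mathbb E[R_T(x)]\le CD\big(G\sqrt T+\sigma T^{1/(q\wedge2)}\big).$$
An algorithm is *$q$-adaptive* if this holds at every horizon with the same $C$. We call the case $q=2$ *variance-adaptive*.

## 3 All Adaptive Algorithms under Heavy Tails

This section explains the main idea and states the regret bounds. The proofs are in Appendices A and B.

### 3.1 New Regret for Every Tail Index

**Why truncation is not enough.** The usual way to compare the two noise models is to truncate the noise at a level $\tau$. For $G=D=\sigma=1$, the truncated noise has variance at most $\tau^{2-p}$. It agrees with the true noise except on an event of probability at most $T\tau^{-p}$. On that event we know nothing about the learner and must charge regret $T$. Minimizing $\sqrt{T\tau^{2-p}}+T^2\tau^{-p}$ gives $T^{(4-p)/(2+p)}$, which is polynomially worse than $T^{1/p}$ for every $p\in(1,2)$.

**Conditioning on the rarest draw.** We keep the large values instead. Generate the norm of the noise as $\varphi_{P_t}(U_t)$ with independent uniform variables $U_t$, and condition on their minimum $V$. The conditioned noise has finite variance. Its mean is no longer zero, but the bias is small and can be moved into the loss.

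One difficulty remains. If the minimum has not appeared before the last round, it must appear then, and the conditional variance of that round is too large. We therefore take the minimum over $2T$ variables, half of which are never used.

For $q\in(1,2]$ and $v\in(0,1)$, put
$$I_P(v)\triangleq\varphi_P(v)+2T\int_0^v\varphi_P,\qquad J_{P,q}(v)\triangleq\Big(\varphi_P(v)^q+\frac{T}{1-v}\int_v^1\varphi_P^q\Big)^{1/q}.$$

**Lemma 1.** *The game can be coupled with a variable $V$, distributed as the minimum of $2T$ independent uniform variables, so that the following holds. Given $V=v$, the sequence $(x_t,g_t)_{t\in[T]}$ is a play of the same learner against an environment with losses $\langle\nabla_t+b_t,\cdot\rangle$, where $\|b_t\|\le I_{P_t}(v)/T$. Its noise law in round $t$ belongs to $\mathcal M_q\big(2T^{-1/q}J_{P_t,q}(v)\big)$.*

For $q=2$, the lemma writes a heavy-tailed environment exactly as a mixture of finite-variance environments. An adaptive learner does well against each of them, and averaging over $V$ gives the first result.

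**Theorem 1.** *Let $1<p\le q\le2$. Under Assumption 1 with $\mathcal N=\mathcal M_p(\sigma)$, every $(q,C)$-adaptive learner satisfies*
$$\mathbb E[R_T(x)]\le CD\Big(G\sqrt T+\frac{c\,\sigma T^{1/p}}{p-1}\Big),\qquad\forall x\in\mathcal X,$$
*where $c$ is a universal constant.*

Thus a learner that does not need to know $\sigma$ does not need to know $p$. The coefficient of $G\sqrt T$ is unchanged.

### 3.2 New Regret for Every Tail

Lemma 1 does not rely on a $p$-th moment, so we can treat each tail on its own terms.

**Theorem 2.** *Under Assumption 1 with $\mathcal N=\mathcal T(\varphi)$, every $(2,C)$-adaptive learner satisfies*
$$\mathbb E[R_T(x)]\le CD\big(G\sqrt T+c\,\Lambda_T(\varphi)\big),\qquad\forall x\in\mathcal X,$$
*where $c$ is a universal constant. Conversely, for every learner, even one that knows $G$ and $\varphi$, there are such an environment and a point $x\in\mathcal X$ with*
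$$\mathbb E[R_T(x)]\ge\frac D{64}\Big(GT\wedge\big(G\sqrt T+\Lambda_T(\varphi)\big)\Big).$$

Regret never exceeds $GDT$, so the two bounds match up to a factor that depends only on $C$. The table gives three examples.

| Profile $\varphi(u)$ | Noise covered | Order of $\Lambda_T(\varphi)$ |
|---|---|---|
| $u^{-1/\alpha}$, fixed $\alpha\in(1,2)$ | $\alpha$-stable tails, infinite $\alpha$-th moment | $T^{1/\alpha}$ |
| $u^{-1/2}$ | borderline infinite variance | $\sqrt{T\log T}$ |
| $1/(u\log^2(e^2/u))$ | no moment above the first | $T/\log T$ |

For any integrable $\varphi$, the first term $A$ in (1) is $o(T)$, and the second is at most $(TA\int_0^1\varphi)^{1/2}$. Every variance-adaptive algorithm therefore has sublinear regret on every tail class.

### 3.3 Only the Variance Has This Property

**Theorem 3.**

*(a) Let $p,q\in(1,\infty)$. Every $q$-adaptive algorithm is $p$-adaptive if and only if $p\wedge2\le q\le p\vee2$.*

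*(b) For every $p\in(1,2]$ and all large even $T$, there are a $(2,12)$-adaptive learner on $[-1,1]$ and an environment with $G=1$ and $\mathcal N=\mathcal M_p(1)$ such that $\mathbb E[R_T(-1)]\gtrsim T^{1/p}/(p-1)$.*

By (a), $q=2$ is the only index that implies all the others. An optimal guarantee under a fourth moment, for example, does not ensure optimality under heavy tails. The counterexamples are OGD with other adaptive stepsizes.

Part (b) shows that the dependence on $p$ in Theorem 1 is sharp. It also shows that the pathwise argument of [14], whose constant is independent of $p$, cannot cover all variance-adaptive learners.

## 4 Applications

### 4.1 Arbitrary Stochastic Algorithms

Lemma 1 moves a bias into the losses. This is not allowed when a guarantee concerns one fixed objective. For nonnegative error measures, we can instead cancel the bias by adding an atom to the noise law.

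An *oracle* for a map $f$, such as $f=\nabla F$, answers a query $x$ with $f(x)+\epsilon$. Here $\epsilon$ is drawn afresh from a law $P_x\in\mathcal N$.

**Theorem 4.** *Fix $f$, an algorithm making at most $T$ queries, and a nonnegative function $X$ of its seed, queries and answers. Let $a,b\ge0$. Suppose that $\mathbb E X\le a+bs$ for every $s\ge0$ and every oracle with noise in $\mathcal M_2(s)$. Then*
$$\mathbb EX\lesssim a+\frac{b\,\sigma T^{1/p-1/2}}{p-1}\quad\text{under }\mathcal M_p(\sigma),\ p\in(1,2],\qquad\mathbb EX\lesssim a+\frac{b\,\Lambda_T(\varphi)}{\sqrt T}\quad\text{under }\mathcal T(\varphi).$$

The proof is in Appendix C. It uses neither convexity nor a bounded domain.

### 4.2 Universal Accelerated Optimization

Let $F$ be convex on $\mathcal X$, with minimum $F_\star$ and $\|\nabla F(x)-\nabla F(y)\|\le H\|x-y\|^\nu$ for some $\nu\in[0,1]$. The Universal Stochastic Fast Gradient Method of Rodomanov et al. [20] takes only $D$ as a parameter. With $T$ queries of variance at most $s^2$, its output $\hat x$ satisfies
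$$\mathbb E[F(\hat x)-F_\star]\lesssim\frac{HD^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{sD}{\sqrt T}.$$

**Corollary 1.** *For $p\in(1,2]$ and noise in $\mathcal M_p(\sigma)$, the same method satisfies*
$$\mathbb E[F(\hat x)-F_\star]\lesssim\frac{HD^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma D}{(p-1)T^{1-1/p}}.$$
*For noise in $\mathcal T(\varphi)$, the last term is replaced by $D\Lambda_T(\varphi)/T$.*

*Proof.* Apply Theorem 4 to $X=F(\hat x)-F_\star$. ∎

The corresponding smoothness term in [14] decays as $T^{-(1+\nu)/2}$. The accelerated bounds of [15] allow unbounded domains, but they control the $p/2$-th moment of the error and need $p$ and $\sigma$ to reach the optimal rate.

## 5 Further Extensions

So far the finite-variance guarantee had to hold at every noise level. We now consider guarantees that hold at a single level, as they do for tuned algorithms.

### 5.1 New Bounds for Tuned Algorithms

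**Theorem 5.** *Consider $T$ rounds of the online game, or $T$ oracle queries. Let $p\in[1,2)$ and $\tau,L>0$. Suppose that every noise law $P$ in use satisfies*
$$\mathbb E_P\big[(\|\epsilon\|/\tau)^2\wedge(\|\epsilon\|/\tau)^p\big]\le L/T.\tag{2}$$
*Then each $P$ can be replaced by a law $Q\in\mathcal M_2(\tau\sqrt{2L/T})$, depending only on $(P,p,\tau,L/T)$, so that for every algorithm and every nonnegative function $X$ of the play,*
$$\mathbb E_P[X^p]\le e^L\big(\mathbb E_Q[X^2]\big)^{p/2}.$$

The proof is in Appendix D. For $\mathcal M_p(\sigma)$, condition (2) holds with $\tau=\sigma(T/L)^{1/p}$. Taking $L=1$ gives a rule for any nonnegative error $Y$:
$$\mathbb EY\le r\ \text{ under variance }2\sigma^2T^{2/p-1}\quad\Longrightarrow\quad\mathbb EY^{p/2}\le e\,r^{p/2}\ \text{ under }\mathcal M_p(\sigma).\tag{3}$$
This explains the exponent $p/2$ that recurs in [8, 15].

As a new instance, let $F$ be $H$-smooth and convex-concave, with a saddle point within distance $D$ of the initial point. Let $\kappa=HD/\varepsilon\ge16$. Under variance $s^2$, the RAIN method [3, Theorem 4.2] finds $z$ with $\mathbb E\|\nabla F(z)\|\le3\varepsilon$ using at most
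$$c_0\big(\kappa\log\log\kappa+s^2\varepsilon^{-2}\log^3\kappa\big)$$
queries, for a universal constant $c_0$. Run it with $s^2=2\sigma^2T^{2/p-1}$, where
$$T=\Big\lceil 2c_0\kappa\log\log\kappa\ \vee\ \big(4c_0\sigma^2\varepsilon^{-2}\log^3\kappa\big)^{\frac p{2p-2}}\Big\rceil.$$
Each of the two terms in the query count is at most $T/2$, so (3) applies. Unmodified RAIN therefore attains $\mathbb E\|\nabla F(z)\|^{p/2}\lesssim\varepsilon^{p/2}$ under $\mathcal M_p(\sigma)$ with $\tilde O_p\big(HD/\varepsilon+(\sigma/\varepsilon)^{p/(p-1)}\big)$ queries.

### 5.2 High-Probability Bounds

Choosing $L$ according to the confidence level preserves exponentially small failure probabilities.

**Corollary 2.** *Let $\beta\in[e^{-T},1)$, $L=\log(1/\beta)$ and $n=T/L$. Set $\tau=\sigma n^{1/p}$ if $\mathcal N=\mathcal M_p(\sigma)$ with $p\in(1,2)$, and $\tau=3\Lambda_n(\varphi)$ if $\mathcal N=\mathcal T(\varphi)$. Put $s=\tau\sqrt{2/n}$. If an event has probability at most $\beta^4$ whenever the noise is in $\mathcal M_2(s)$, then it has probability at most $\beta$ whenever the noise is in $\mathcal N$.*

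Suppose that a learner has regret at most $a+CDs\sqrt{T\log(1/\beta^4)}$ with probability $1-\beta^4$ under variance $s^2$. Then, with probability $1-\beta$, its regret under the two heavy-tailed classes is at most
$$a+2\sqrt2\,CD\,\sigma T^{1/p}L^{1-1/p}\qquad\text{and}\qquad a+6\sqrt2\,CD\,L\,\Lambda_{T/L}(\varphi),\tag{4}$$
respectively. Appendix B shows that, for $\beta\le1/10$, both noise terms are optimal up to constants until they reach the trivial bound $GDT$.

Mean estimation is the case of a constant query. Consider any estimator whose error is at most $Cs\sqrt{\log(1/\beta^4)/T}$ with probability $1-\beta^4$, for every $s$ and every law of variance at most $s^2$. Under a $p$-th moment bound, its error is at most $2\sqrt2\,C\sigma(L/T)^{1-1/p}$ with probability $1-\beta$. This is the minimax order [6, Theorem 3.1], so every sub-Gaussian estimator is optimal for every $p\in(1,2)$.

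## 6 Conclusion and Future Work

In OCO, adapting to the variance already implies adapting to every tail, and no other moment has this property. For general stochastic algorithms, finite-variance guarantees yield heavy-tailed ones without a new analysis.

A transferred bound need not be minimax for every problem. In smooth nonconvex optimization, rule (3) turns the rate $\sqrt s\,T^{-1/4}$ into $T^{-(p-1)/(2p)}$, whereas clipping and normalization attain $T^{-(p-1)/(3p-2)}$ (see [8]). It would be useful to characterize the problems for which the transfer loses nothing. Another question is whether Theorem 1 holds under unconditional moment bounds.

## A Missing Proofs for Regret Upper Bounds

For a mean-zero law $P$, let $K_P(\cdot\mid u)$ be the conditional law of $\epsilon$ given $\|\epsilon\|=\varphi_P(u)$. We take a version that is jointly measurable in $(P,u)$ and supported on the sphere of radius $\varphi_P(u)$ for every $u$. Write $m_P(u)$ for its mean. Then
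$$P=\int_0^1K_P(\cdot\mid u)\,du,\qquad\|m_P(u)\|\le\varphi_P(u),\qquad\int_0^1m_P=0.\tag{5}$$

### A.1 Proof of Lemma 1

Draw independent uniform variables $U_1,\dots,U_{2T}$, independently of all other randomness. In round $t$, draw $\epsilon_t$ from $K_{P_t}(\cdot\mid U_t)$. By (5), this reproduces the game. Let $V=\min_{j\in[2T]}U_j$.

Given $V=v$, the index of the minimum is uniform on $[2T]$, and the other variables are independent and uniform on $(v,1)$. Given also $U_1,\dots,U_{t-1}$, the variable $U_t$ therefore has law
$$\pi_t\delta_v+(1-\pi_t)\,\mathrm{Unif}(v,1).$$
Here $\pi_t=0$ if $v$ has already appeared, and $\pi_t=1/(2T-t+1)$ otherwise. In both cases $\pi_t\le1/T$ for $t\in[T]$.

Conditioning on $V$ does not affect the learner's seed or any other randomness. The conditioned game is thus played against a valid environment, which simulates the original one and remembers whether $v$ has appeared.

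In this game, the conditional mean of $\epsilon_t$ is
$$b_t=\pi_tm_{P_t}(v)+\frac{1-\pi_t}{1-v}\int_v^1m_{P_t}.$$
If $v\le1/2$, then $\int_v^1m_{P_t}=-\int_0^vm_{P_t}$ shows that the second term has norm at most $2\int_0^v\varphi_{P_t}$. If $v>1/2$, its norm is at most $\varphi_{P_t}(v)\le2\int_0^v\varphi_{P_t}$. Hence $\|b_t\|\le I_{P_t}(v)/T$.

The conditional $q$-th moment of $\|\epsilon_t\|$ is at most $J_{P_t,q}(v)^q/T$, and centering at most doubles an $L^q$ norm. Writing $g_t=(\nabla_t+b_t)+(\epsilon_t-b_t)$ completes the proof. ∎

### A.2 Averaging over the Minimum

**Lemma 2.** *Consider either of the following cases.*

- *$\mathcal N=\mathcal M_p(\sigma)$, $1<p\le q\le2$, and $\Lambda=\sigma T^{1/p}/(p-1)$.*
- *$\mathcal N=\mathcal T(\varphi)$, $q=2$, and $\Lambda=\Lambda_T(\varphi)$.*

*There is a function $\Psi$ with $I_P\vee J_{P,q}\le\Psi$ for all $P\in\mathcal N$ and $\int_0^Te^{-z/2}\Psi(z/T)\,dz\lesssim\Lambda$.*

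*Proof.* Write $z=Tv$.

**Moment classes.** Since $\varphi_P$ is nonincreasing and $\int_0^1\varphi_P^p\le\sigma^p$, we have $\varphi_P(v)\le\sigma v^{-1/p}$. Hölder's inequality gives $\int_0^v\varphi_P\le\sigma v^{1-1/p}$. The average of $\varphi_P^p$ over $(v,1)$ is at most its average over $(0,1)$, so
$$\frac1{1-v}\int_v^1\varphi_P^q\le\varphi_P(v)^{q-p}\sigma^p\le\sigma^qv^{1-q/p}.$$
We may therefore take $\Psi(v)=\sigma T^{1/p}z^{-1/p}(1+2z)$. Splitting the integral at $z=1$ gives
$$\int_0^\infty e^{-z/2}z^{-1/p}(1+2z)\,dz\le\frac{3p}{p-1}+12\le\frac{18}{p-1}.$$

**Tail classes.** Put $\bar\varphi=\int_0^1\varphi$ and $\psi=\varphi+\bar\varphi$. Every $P\in\mathcal T(\varphi)$ has $\varphi_P\le\psi$. Splitting $\int_0^1\varphi$ at $1/n$ and using Cauchy–Schwarz gives $\sqrt n\,\bar\varphi\le\Lambda_n(\varphi)$. Thus
$$\Lambda_n(\psi)\le\Lambda_n(\varphi)+(1+\sqrt n)\bar\varphi\le3\Lambda_n(\varphi),\qquad n\ge1.\tag{6}$$

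Let $A$ and $B$ be the two terms of $\Lambda_T(\psi)$ in (1). Monotonicity gives $T\int_0^v\psi\le(1+z)A$ and $\psi(1/T)\le A$. We also have
$$\frac T{1-v}\int_v^1\psi^2\le2\psi(v)A+2B^2.$$
For $v\ge1/T$, this follows by comparison with the average over $(1/T,1)$, using $T\ge2$. For $v<1/T$, use $1-v\ge1/2$ and $\int_v^{1/T}\psi^2\le\psi(v)A/T$.

We may therefore take $\Psi(v)=\psi(v)+2(1+z)A+\sqrt2B$. Since
$$\int_0^Te^{-z/2}\psi(z/T)\,dz\le A+2\psi(1/T)\le3A,$$
the required integral is at most $15A+2\sqrt2B\le45\Lambda_T(\varphi)$. ∎

### A.3 Proof of Theorem 1 and the Upper Bound in Theorem 2

Let $\tilde R=\sum_t\langle g_t,x_t-x\rangle$, which is integrable. Convexity and unbiasedness give $\mathbb E[R_T(x)]\le\mathbb E\tilde R$.

By Lemmas 1 and 2, $\mathbb E[\tilde R\mid V=v]$ is the expected regret against linear losses with Lipschitz constant $G+\Psi(v)/T$ and noise in $\mathcal M_q(2T^{-1/q}\Psi(v))$. Definition 1 yields
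$$\mathbb E[\tilde R\mid V=v]\le CD\big(G\sqrt T+3\Psi(v)\big).$$
The density of $TV$ on $(0,T)$ is $2(1-z/T)^{2T-1}\le2e^{-z/2}$. Lemma 2 then gives $\mathbb E\Psi(V)\lesssim\Lambda$, which proves both bounds. ∎

## B Missing Proofs for Lower Bounds

### B.1 The Lower Bound in Theorem 2 and the Optimality of (4)

Fix a real $n\in[1,T]$, and write $\Lambda=\Lambda_n(\varphi)=A+B$ as in (1). Set
$$\lambda=\frac14\Big(1\wedge\frac{Gn}\Lambda\Big),\qquad h(u)=\begin{cases}\lambda,&u\le1/n,\\ \lambda\varphi(u)/\Lambda,&u>1/n,\end{cases}\qquad\mu=\int_0^1\varphi h.$$
Since $\varphi(u)\le A$ for $u>1/n$, we have $0\le h\le1/4$. Moreover,
$$n\int_0^1h^2\le2\lambda^2\le\frac18,\qquad n\mu=\lambda\Big(A+\frac{B^2}{\Lambda}\Big)\in\Big[\frac{\lambda\Lambda}2,\lambda\Lambda\Big].$$
Hence $\mu\le G$ and
$$T\mu\ge\tfrac18\big(GT\wedge(T/n)\Lambda\big).\tag{7}$$

Let $y_0,y_1\in\mathcal X$ be at distance $D$, and put $w=(y_1-y_0)/D$. For $\omega=\pm1$, consider the environment with
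$$\ell_t(x)=\omega\mu\langle w,x\rangle,\qquad g_t=S_t\varphi(U_t)w.$$
The pairs $(U_t,S_t)$ are independent across rounds, $U_t$ is uniform, and the sign $S_t$ has conditional mean $\omega h(U_t)$. The feedback is unbiased, and its noise lies in $\mathcal T(\varphi)$.

We have $h\log\frac{1+h}{1-h}\le3h^2$ for $0\le h\le1/4$. By data processing, the Kullback–Leibler divergence between the two laws of the play is at most $3T/(8n)$.

Let $Y=(TD)^{-1}\sum_t\langle w,x_t-y_0\rangle\in[0,1]$. When $\omega=1$, the regret against $y_0$ is $\mu TDY$. When $\omega=-1$, the regret against $y_1$ is $\mu TD(1-Y)$.

**Expectation.** Take $n=T$. By Pinsker's inequality, the total variation distance is at most $1/2$, so $\mathbb E_+Y+\mathbb E_-(1-Y)\ge1/2$. By (7), one of the two expected regrets is at least $\frac D{32}(GT\wedge\Lambda_T(\varphi))$.

Now repeat the construction with the constant profile $G$, and regard $\langle g_t,\cdot\rangle$ itself as the loss. The noise is zero and the expected regret is unchanged. Since $\Lambda_T(G)\ge G\sqrt T$, this gives the lower bound $GD\sqrt T/32$. Taking the larger of the two bounds completes the proof of Theorem 2.

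**High probability.** Take $n=T/L$. The Bretagnolle–Huber inequality gives
$$\mathbb P_+(Y\ge1/2)+\mathbb P_-(Y<1/2)\ge\tfrac12e^{-3L/8}>2\beta\qquad\text{for }\beta\le1/10.$$
In one of the environments, the regret is therefore at least $\frac D{16}\big(GT\wedge L\Lambda_{T/L}(\varphi)\big)$ with probability greater than $\beta$.

For the moment class, take $\varphi=\frac\sigma2n^{1/p}\mathbf 1_{(0,1/n)}$. Then $\mathcal T(\varphi)\subseteq\mathcal M_p(\sigma)$ and $L\Lambda_n(\varphi)=\frac\sigma2T^{1/p}L^{1-1/p}$. ∎

### B.2 Proof of Theorem 3

All counterexamples use $\mathcal X=[-1,1]$, so $D=2$. Write $g=(g_1,\dots,g_T)$. Let $N_t\ge(\sum_{j\le t}g_j^2)^{1/2}$ be nondecreasing. Run OGD with $\eta_t=D/N_t$, making no move while $N_t=0$. The standard analysis [17] gives
$$\sum_tg_t(x_t-x)\le\frac{DN_T}2+\frac D2\sum_{t:N_t>0}\frac{g_t^2}{N_t}\le\frac32DN_T.\tag{8}$$

**Part (a).** If $p\le q\le2$, the implication is Theorem 1. If $2\le q\le p$, it follows from $\mathcal M_p(\sigma)\subseteq\mathcal M_q(\sigma)$. The remaining cases are $q>2\vee p$ and $q<2\wedge p$.

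Let $\rho=T^{1/(q\wedge2)-1/q}$, and define on $\mathbb R^T$
$$N(g)=\inf_{g=a+b}\big(\sqrt T\|a\|_\infty+\rho\|b\|_q\big).$$
Then $N\ge\|\cdot\|_2$, and setting coordinates to zero cannot increase $N$. So (8) applies with $N_t=N(g_1,\dots,g_t,0,\dots,0)$. Splitting $g$ into subgradients and noise gives $\mathbb EN_T\le G\sqrt T+\rho\sigma T^{1/q}$ under $\mathcal M_q(\sigma)$. This learner is $(q,3/2)$-adaptive.

Now let $T=2n$, $m\in[n]$ and $M=(n/m)^{1/p}$. In the first $n$ rounds the loss is zero. The noise equals $M$ or $-M$ with probability $m/(2n)$ each, and is zero otherwise. This law lies in $\mathcal M_p(1)$.

A binomial variable with integer mean has that mean as a median [11]. So, with probability at least $1/2$, at least $m$ noises are nonzero. On this event, every decomposition $g=a+b$ satisfies $\|a\|_\infty+m^{-1/q}\|b\|_q\ge M$, and the same holds for the first $n$ coordinates. Hence
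$$N_n\ge N^\star\triangleq M\big(\sqrt T\wedge\rho m^{1/q}\big).$$

Choose a fixed sign $\omega$ such that $N_n\ge N^\star$ and $\omega x_{n+1}\ge0$ hold together with probability at least $1/4$. In the last $n$ rounds, use $\ell_t(x)=\omega x$ without noise.

Every round has nonnegative regret against $-\omega$. On the event just described, each later step has length at most $2/N^\star$. At least $n\wedge(N^\star/4)$ rounds then have regret at least $1/2$, so
$$\mathbb E[R_T(-\omega)]\gtrsim T\wedge N^\star.$$

If $q>2\vee p$, take $m=1$, which makes $N^\star$ of order $T^{1/2+1/p-1/q}$. If $q<2\wedge p$, take $m=\lceil T^{q/2}\rceil$ with $T$ large, which makes $N^\star$ of order $T^{1/2+(2-q)/(2p)}$. In each case the exponent exceeds both $1/2$ and $1/p$. The algorithm is therefore not $p$-adaptive.

**Part (b).** Let $T=2n$, $K=\lceil1/(p-1)\rceil$ and $\tau_k=2^kn^{1/p}$. Take $n$ large enough that $\lceil K\tau_K\rceil\le n$.

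The learner draws $k$ uniformly from $[K]$ and plays $x_1=k/K$. Afterwards it follows a copy of AdaGrad that receives all the feedback, namely (8) with $N_t=(\sum_{j\le t}g_j^2)^{1/2}$. There is one exception. If $\max_{t\le n}|g_t|\ge\tau_k$, the learner plays $1$ for $\lceil K\tau_k\rceil$ rounds starting at round $n+1$. It ends this phase as soon as it observes $g_t\ne1$.

Comparing with the copy of AdaGrad gives
$$\sum_tg_t(x_t-x)\le\tfrac32D\|g\|_2+2D\|g\|_\infty+2DK\tau_k\mathbf 1\{\|g\|_2\ge\tau_k\}.$$
Under $\mathcal M_2(\sigma)$, we have $\mathbb E[\|g\|_2^2\mid k]\le W^2$ with $W=(G+\sigma)\sqrt T$. By Markov's inequality, the last term has expectation at most
$$2D\sum_{k=1}^K\big(\tau_k\wedge W^2/\tau_k\big)\le8DW.$$
The learner is thus $(2,12)$-adaptive.

The heavy-tailed environment reads $k$ from $x_1$. In the first $n$ rounds it uses zero loss, and noise equal to $\tau_k$ or $-\tau_k$ with probability $\tau_k^{-p}/2$ each and zero otherwise. In the last $n$ rounds it uses $\ell_t(x)=x$ without noise.

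Given $k$, the exception occurs with probability at least $1-\exp(-2^{-kp})\ge2^{-kp}/2$. It then costs regret at least $2K\tau_k$ against $-1$, and no round has negative regret. Since $K(p-1)\le2$,
$$\mathbb E[R_T(-1)]\ge n^{1/p}\sum_{k=1}^K2^{-k(p-1)}\ge\frac{n^{1/p}}{4(p-1)}.\qquad∎$$

## C Missing Proofs for Applications

**Proof of Theorem 4.** By adding dummy queries, assume that there are exactly $T$. Let $\Gamma(u_1,\dots,u_T)\ge0$ be the expectation of $X$ when the $t$-th noise is drawn from $K_{P_{x_t}}(\cdot\mid u_t)$. By (5), $\mathbb E_PX$ is the integral of $\Gamma$ over $(0,1)^T$.

Let $\lambda_v$ be Lebesgue measure on $(v,1)$ plus the atom $\delta_v/T$. Split the cube according to the index $j$ and the value $v$ of its smallest coordinate. The resulting measure has $\delta_v$ in coordinate $j$ and Lebesgue measure on $(v,1)$ in the others. For each $j$, it appears with coefficient $1/T$ in the expansion of $\lambda_v^{\otimes T}$. Since $\Gamma\ge0$,
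$$\mathbb E_PX\le T\int_0^1\Big(\int\Gamma\,d\lambda_v^{\otimes T}\Big)dv.\tag{9}$$

Fix $v$, and take $\Psi$ from Lemma 2 with $q=2$. For a query $x$, let $\nu_x=\int K_{P_x}(\cdot\mid u)\,\lambda_v(du)$ and $m_x=\int\epsilon\,d\nu_x$. By (5),
$$\|m_x\|\le\frac{\Psi(v)}T,\qquad\int\|\epsilon\|^2d\nu_x\le\frac{\Psi(v)^2}T.$$
Define
$$Q_x^v=\frac1{Z_v}\Big(\nu_x+\frac1T\delta_{-Tm_x}+\frac v2\delta_0\Big),\qquad Z_v=1-\frac v2+\frac2T\ge\frac12.$$
This is a probability law with mean zero and variance at most $4\Psi(v)^2/T$. For fixed $v$ it depends only on the query, so it defines an oracle for the same map $f$.

By Tonelli's theorem, the inner integral in (9) is the iterated integral of $X$ against the kernels $\nu_{x_t}$. Since $\nu_x\le Z_vQ_x^v$, it is at most
$$Z_v^T\,\mathbb E_{Q^v}X\le e^{2-Tv/2}\Big(a+\frac{2b\Psi(v)}{\sqrt T}\Big).$$
Substitute $z=Tv$ in (9) and apply Lemma 2. ∎

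## D Missing Proofs for Further Extensions

**Proof of Theorem 5.** Put $\theta=L/T$, $r=\|\epsilon\|/\tau$ and $w(\epsilon)=(1\vee r)^{p-2}\in(0,1]$. For a law $P$ satisfying (2), let
$$m=\mathbb E_P[w\epsilon]=-\mathbb E_P[(1-w)\epsilon].$$
Condition (2) gives
$$\mathbb E_P[w\|\epsilon\|^2]\le\tau^2\theta,\qquad\|m\|\le\tau\,\mathbb E_P[r\mathbf 1\{r>1\}]\le\tau\theta,\qquad\mathbb E_P\big[w^{-p/(2-p)}\big]=\mathbb E_P(1\vee r)^p\le1+\theta.$$
Define
$$Q=\frac{wP+\theta\,\delta_{-m/\theta}+(1-\mathbb E_Pw)\,\delta_0}{1+\theta}.$$
This is a probability law with mean zero and variance at most $2\tau^2\theta$.

Let $W=\prod_{t=1}^Tw(\epsilon_t)$. Applying $wP\le(1+\theta)Q$ in every round gives
$$\mathbb E_P[X^2W]\le(1+\theta)^T\,\mathbb E_Q[X^2].$$
Successive conditioning gives $\mathbb E_P[W^{-p/(2-p)}]\le(1+\theta)^T$. By Hölder's inequality,
$$\mathbb E_P[X^p]\le\big(\mathbb E_P[X^2W]\big)^{p/2}\big(\mathbb E_P[W^{-p/(2-p)}]\big)^{1-p/2}\le(1+\theta)^T\big(\mathbb E_Q[X^2]\big)^{p/2}.$$
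Finally, $(1+\theta)^T\le e^L$. ∎

**Proof of Corollary 2.** For $\mathcal M_p(\sigma)$, the left side of (2) is at most $\sigma^p/\tau^p=1/n$.

For $\mathcal T(\varphi)$, use $p=1$. Let $A$ and $B$ be the two terms of $\Lambda_n(\psi)$, with $\psi$ as in Lemma 2. By (6), $A+B\le\tau$. The left side of (2) is therefore at most
$$\frac1\tau\int_0^{1/n}\psi+\frac1{\tau^2}\int_{1/n}^1\psi^2=\frac1n\Big(\frac A\tau+\frac{B^2}{\tau^2}\Big)\le\frac1n.$$

In both cases, apply Theorem 5 to the indicator of the event. Its probability is at most $e^L(\beta^4)^{p/2}\le\beta^{-1}\beta^2=\beta$. ∎
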